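# A Short Proof of the Denoising and Learning Capacity of the SVD

Claude

*Autonomous unpublished manuscript*

**Abstract:** *Chen and Suter showed that, when an m×n matrix of rank r is corrupted by small i.i.d. Gaussian noise, the rank-r truncated singular value decomposition (SVD) retains, to first order, a fraction r(m+n−r)/(mn) of the expected noise energy. We give a short proof. The error is evaluated exactly on the row space of the clean matrix and on its null space, one line for each. A crude bound on the movement of the singular subspaces then finishes the argument. No singular vector is expanded and nothing is differentiated. Repeated singular values, rectangular matrices and unusually large noise samples need no separate treatment. The root-mean-square error is obtained with relative error at most 9σ/s, where σ is the noise level and s is the smallest nonzero singular value divided by √(mn). The same lemma gives the first-order "learning capacity" of subspace-based recognition. A further short argument shows that, for fixed rank and fixed Gaussian noise level, the two large-matrix limits of Chen and Suter hold exactly in the root-mean-square sense, however weak the signal.*

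**Index terms:** *Singular value decomposition, Low-rank approximation, Denoising, Orthogonal projectors, Matrix perturbation.*

## 1. Introduction

Many data matrices in computer vision would have low rank if they could be measured exactly. The usual remedy for measurement noise is to truncate the SVD. This paper gives a simple proof of the formulas of (Chen and Suter 2005) for the noise that survives truncation.

### 1.1. Applications of the Low Rank Constraint

**Structure from motion and homographies.** Feature tracks seen by an affine camera form a matrix of rank at most 4 (Tomasi and Kanade 1992), and so do the homographies induced by several planes between two views (Shashua and Avidan 1996). The first matrix can grow in both dimensions, whereas the second has one dimension fixed at 9. The *denoising capacity* describes the accuracy gained by truncation in each situation.

**Face recognition.** Images of a face under varying light lie near a subspace of low dimension (Basri and Jacobs 2003). The subspace is learned from noisy images and then applied to another noisy image. The *learning capacity* describes the resulting residual.

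### 1.2. Earlier Proofs

Chen and Suter expand each singular vector to first order. This introduces denominators $\lambda_i^2-\lambda_j^2$, which cancel when the rank-one terms are added. Repeated singular values require a second perturbation theory, and the rectangular case is not written out.

Their central conclusion is that the truncation error is, to first order, an orthogonal projection of the noise. This is now usually obtained in one of two ways. The first differentiates the nearest-point map onto the manifold of rank-$r$ matrices (Lewis and Malick 2008; Feppon and Lermusiaux 2018). The second expands the singular subspaces (Stewart 1973; Li and Vaccaro 1991). By the second route, (Vu *et al.* 2021) obtain a remainder bound for perturbations of every size and apply it to the mean squared error. That is the closest earlier work. A local remainder bound appears in (Huang 2026, Lemma 3.1).

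Both routes begin with first-order information about a nonlinear object. *Is that information needed? Would it be enough to know that the singular subspaces move only a little?*

We show that it is enough. The tools are old, and the contribution is the short route through them:

- Splittings that mix perturbed and unperturbed projectors go back at least to (Wedin 1972; Wedin 1973), where they serve to bound norms.
- Our subspace estimate is a form of (Wei *et al.* 2016, Lemma 4.2) and (Luo *et al.* 2021, Theorem 5). We prove it in full.
- The orthogonal splitting in appendix A.2.3 is also used in (Luo *et al.* 2021). We combine it with the usual least-squares comparison against a competing fit.

### 1.3. Paper Outline

Section 2 states the results and the idea of the proof. Section 3 relates the statements to the original ones, and section 4 compares the proofs. Appendix A.1 lists the standard facts used. Appendices A.2 and A.3 contain the complete proofs.

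## 2. Major results

Throughout, $A\in\mathbb R^{m\times n}$ has rank exactly $r\ge1$. Its compact SVD is $A=USV^T$, with $S=\mathrm{diag}(\lambda_1,\dots,\lambda_r)$. The positive numbers $\lambda_i$ may coincide and need not be ordered. Put

$$P=UU^T,\qquad Q=VV^T,\qquad \lambda=\min_i\lambda_i,\qquad s=\lambda/\sqrt{mn}.$$

The *signal level* $s$ is the root-mean-square entry of the weakest component of $A$. We observe $B=A+N$. Its rank-$r$ truncation is $B^r$, and $P'$, $Q'$ are the orthogonal projectors onto the spans of its first $r$ left and right singular vectors. For random $N$, the error per entry is

$$\rho=\Big(\frac1{mn}\sum_{i,j}E\,|b^r_{i,j}-a_{i,j}|^2\Big)^{1/2}.\tag{1}$$

**Result 1 (*Denoising capacity of SVD*).**

(a) For every matrix $N$,

$$\|B^r-A-T\|_F\le \frac{5\sqrt r\,\|N\|_2^2}{\lambda},\qquad\text{where } T=NQ+PN(I-Q).\tag{2}$$

(b) If the entries of $N$ are i.i.d. Gaussian, with mean zero and variance $\sigma^2>0$, then

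$$\rho=(1+\theta)\,\sigma\sqrt{\frac{r(m+n)-r^2}{mn}},\qquad |\theta|\le\frac{9\sigma}{s}.\tag{3}$$

(c) For the same noise, and whatever the signal level,

$$\Big|\rho^2-\frac{r\sigma^2}{n}\Big|\le9\sigma^2\sqrt{\frac rm}.\tag{4}$$

In particular, fix $r$ and $\sigma$. If $m,n\to\infty$, then $\rho\to0$. If $n=k$ is fixed and $m\to\infty$, then $\rho\to\sigma\sqrt{r/k}$.

The idea is to multiply the error by $Q$ and by $I-Q$. Let $R=B-B^r$ be the discarded part. Since $B^r=P'B$ and $A(I-Q)=0$, we have exactly

$$\begin{aligned}(B^r-A)\,Q&=NQ-RQ,\\ (B^r-A)(I-Q)&=P'N(I-Q).\end{aligned}\tag{5}$$

The sum of these lines becomes $T$ when $P'$ is replaced by $P$ and $RQ=R(I-Q')Q$ is dropped. Each change is a matrix of the size of the noise multiplied by the movement of a subspace, so it is of second order. Appendix A.2 supplies the constants.

**Result 2 (*Learning capacity of linear subspace analysis*).** Let the columns of $B$ be the learning samples, with $N$ as in Result 1(b). Let the test image be $p=Uf+t$, where $t$ has i.i.d. entries of mean zero and variance $\sigma_t^2$. The vector $f\in\mathbb R^r$ is fixed or random, with $\varphi_i=(Ef_i^2)^{1/2}<\infty$. Assume that $f$, $t$ and $N$ are independent, and put

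$$L=\sum_{i=1}^r\frac{\varphi_i^2}{\lambda_i^2},\qquad \eta=5\sqrt{r(m+n+1)}\;\frac\sigma s .\tag{6}$$

(a) The expected squared distance from $p$ to the learned subspace is

$$E\|p-P'p\|^2=(m-r)\sigma_t^2+\big(\sqrt{m-r}+\theta'\big)^2\sigma^2L,\qquad|\theta'|\le\eta.\tag{7}$$

To leading order as $\sigma\to0$, this is $(m-r)(\sigma_t^2+\sigma^2L)$.

(b) If $Uf$ is a uniformly chosen column of $A$, then $L=r/n$.

(c) Fix positive $\varphi_1,\dots,\varphi_r$ and the energy $\sum\lambda_i^2=C$. Then $L$ is minimal if and only if $\varphi_i/\lambda_i^2$ does not depend on $i$. When the $\varphi_i$ are equal, this means that the singular values are equal. If, in addition, the clean test image has the mean energy of a clean learning sample, $\sum\varphi_i^2=C/n$, the minimum is $r/n$.

## 3. Relation to the original statements

Result 1(a) is the zero-block formula of Chen and Suter, with an explicit remainder. Indeed, $T=N-(I-P)N(I-Q)$. In orthonormal bases extending $U$ and $V$, this is the noise matrix with its lower right $(m-r)\times(n-r)$ block erased. Parts (b) and (c) give their formulas (1) and (2). Their condition that the noise be small relative to the signal becomes $\sigma\ll s$, with a constant independent of $m$, $n$ and $r$.

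One point of notation needs care. Chen and Suter write $E|b^r_{i,j}-a_{i,j}|$ for the error, but the quantity they compute, in passing from their (4) to their (5), is $\rho$. Read literally as a mean absolute error, the formula would be false. For $m=n=r$ we have $B^r=B$, and that error is $\sigma\sqrt{2/\pi}$ rather than $\sigma$. Their statement $B^r\to A$ is likewise understood as $\rho\to0$.

Result 2 gives their formulas (6)–(8), with $\sigma$ in place of their $\sigma_l$ and with $\varphi_i=|f_i|$ for a fixed test image. As in their paper, optimality refers to the leading-order error at fixed learning energy.

## 4. A re-examination of the existing proofs

Table 1 lists what each route needs in order to reach the expected error under Gaussian noise. Such noise is unbounded, so an expansion valid only near $A$ must be supplemented before expectations are taken.

| Route | Source of the linear term | Large noise samples |
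|---|---|---|
| Singular vectors (Chen and Suter 2005) | Separate expansions for simple and repeated singular values, then cancellation | Not treated |
| Manifold (Lewis and Malick 2008; Feppon and Lermusiaux 2018) | Manifold structure, its tangent space, and the derivative of the nearest-point map | Need an additional estimate |
| Subspaces (Vu *et al.* 2021) | Solvability and expansion of Stewart's coupled quadratic matrix equations | Covered by a further theorem |
| This paper | The two lines of (5) | Covered by the same inequality |

*Table 1: Ingredients of the proofs.*

Lemma 3.1 of (Huang 2026) is stated for $\|N\|_2<\lambda/2$, so a proof based on it also needs an additional estimate for large samples.

Several of these works prove more than is needed here, such as second-order terms, derivatives at matrices of rank above $r$, or bounds in other norms. We do not recover those results. On the other hand, the limits in Result 1(c) are taken at a fixed noise level, so they do not follow from a derivative at $A$ alone.

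## 5. Conclusion

The first-order denoising and learning formulas both follow from one splitting and one elementary estimate. The only facts about the truncated SVD that enter are its description by projectors and its best-approximation property. Differences between the singular values never appear in the argument, which explains their absence from the formulas.

## Appendix A.1: Preliminary knowledge

### A.1.1 Notation

We write $\|\cdot\|_2$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle M,K\rangle=\mathrm{tr}(M^TK)$. We use $\|MK\|_F\le\|M\|_2\|K\|_F$ and its transpose freely. For a random matrix or vector, $\|M\|_E=(E\|M\|_F^2)^{1/2}$. This is an $L^2$ norm, so it obeys the triangle inequality. Finally, $\varepsilon=\|N\|_2$.

### A.1.2 Singular value decomposition

By definition, $B^r=P'B=BQ'$, and hence $R=(I-P')B=B(I-Q')$.

The best-approximation theorem (Eckart and Young 1936; Mirsky 1960) states that $\|R\|\le\|B-M\|$ for every $M$ of rank at most $r$, in both the spectral and the Frobenius norm. Taking $M=A$ gives $\|R\|_2\le\varepsilon$.

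If singular values of $B$ coincide, any choice of its SVD may be used. Under Gaussian noise, $P'$ and $Q'$ are almost surely unique.

### A.1.3 Moments of the noise

Let $N$ be Gaussian as in Result 1(b). Its entries are uncorrelated, so for fixed $M$ and $K$,

$$\|MNK\|_E=\sigma\|M\|_F\|K\|_F.\tag{8}$$

The entries of $W=N^TN-m\sigma^2I$ have mean zero. Their variance is $2m\sigma^4$ on the diagonal and $m\sigma^4$ elsewhere. Since $\varepsilon^2\le\|N^TN\|_F$,

$$\|W\|_E^2=mn(n+1)\sigma^4,\qquad E\varepsilon^4\le\|W\|_E^2+m^2n\sigma^4=mn(m+n+1)\sigma^4.\tag{9}$$

## A.2 Denoising capacity of SVD

### A.2.1 Arbitrary noise: Result 1(a)

**Lemma 1.** *For every $N$,*

$$\|(P'-P)N\|_F+\|RQ\|_F\le5\sqrt r\,\varepsilon^2/\lambda .$$

**Proof.** The matrix $(I-P')A=R-(I-P')N$ has spectral norm at most $2\varepsilon$. Multiplying it on the right by $VS^{-1}$ gives

$$\|(I-P')U\|_F\le\delta,\qquad\text{where }\delta=2\sqrt r\,\varepsilon/\lambda.$$

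The same argument for the transposes gives $\|(I-Q')V\|_F\le\delta$. Therefore

$$\|P'-P\|_F^2=2r-2\,\mathrm{tr}(P'P)=2\|(I-P')U\|_F^2\le2\delta^2,$$

$$\|RQ\|_F=\|R(I-Q')V\|_F\le\varepsilon\delta .$$

The sum in the lemma is at most $(\sqrt2+1)\varepsilon\delta$, and $2(\sqrt2+1)<5$. □

Adding the two lines of (5) gives

$$B^r-A-T=(P'-P)N(I-Q)-RQ,$$

and Lemma 1 yields (2). □

### A.2.2 Gaussian noise: Result 1(b)

The two terms of $T$ are orthogonal, so (8) gives

$$\|T\|_E^2=\sigma^2\big(mr+r(n-r)\big)=\sigma^2r(m+n-r).$$

By (9), with $\eta$ as in (6),

$$5\sqrt r\,(E\varepsilon^4)^{1/2}/\lambda\le\sigma\eta.\tag{10}$$

Since $\|B^r-A\|_E=\sqrt{mn}\,\rho$, the triangle inequality and (2) give $\big|\sqrt{mn}\,\rho-\|T\|_E\big|\le\sigma\eta$. Divide by $\|T\|_E$. Because $1\le r\le\min(m,n)$, we have $m+n+1\le3(m+n-r)$. The relative error is thus at most $5\sqrt3\,\sigma/s\le9\sigma/s$, which is (3). □

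### A.2.3 Large matrices: Result 1(c)

Chen and Suter obtain their limits by letting the dimensions grow in the leading term of (3). The following additional argument shows that $\rho$ itself has these limits.

Put $D=A(I-Q')$ and $g=\|NQ'\|_F^2-\|NQ\|_F^2$. The splitting $B^r-A=NQ'-D$ is orthogonal, so by (8),

$$mn\rho^2=mr\sigma^2+Eg+\|D\|_E^2.\tag{11}$$

Since $Q$ and $Q'$ have the same trace, $g=\langle W,Q'-Q\rangle$. Since $EW=0$, the Cauchy–Schwarz inequality and (9) give

$$|Eg|=|E\langle W,Q'\rangle|\le\sqrt r\,\|W\|_E\le\sigma^2n\sqrt{2rm}.$$

To bound $D$, compare $B^r$ with the competing approximation $BQ$:

$$\|D+N(I-Q')\|_F^2=\|R\|_F^2\le\|B-BQ\|_F^2=\|N(I-Q)\|_F^2.$$

Expanding, and using $D=PD=D(I-Q')$, we obtain

$$\|D\|_F^2\le g-2\langle D,PN\rangle\le g+\tfrac12\|D\|_F^2+2\|PN\|_F^2.$$

Hence $\|D\|_E^2\le2Eg+4rn\sigma^2$. Substitute into (11) and divide by $mn$. As $r\le m$,

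$$\Big|\rho^2-\frac{r\sigma^2}n\Big|\le\sigma^2\Big(3\sqrt{\frac{2r}m}+\frac{4r}m\Big)\le9\sigma^2\sqrt{\frac rm}.\qquad\square$$

## A.3 Learning capacity

### A.3.1 Projection of a test image: Result 2(a)

The projector $I-P'$ has rank $m-r$, and $t$ is centred and independent of $(N,f)$. Therefore

$$E\|p-P'p\|^2=(m-r)\sigma_t^2+\|(I-P')Uf\|_E^2.$$

Put $w=VS^{-1}f$. Then $Aw=Uf$, $Qw=w$ and $\|w\|_E^2=L$. Applying $(I-P')A=R-(I-P')N$ to $w$ gives

$$(I-P')Uf=-(I-P)Nw+\big[(P'-P)N+RQ\big]w.$$

The vector $w$ is independent of $N$. By (8), the first term on the right has $\|\cdot\|_E$ norm $\sigma\sqrt{(m-r)L}$. By Lemma 1 and (10), the second has norm at most $\sigma\eta\sqrt L$. The triangle inequality gives (7). □

### A.3.2 Testing on the learning samples: Result 2(b)

For column $j$ of $A$ we have $f_i=\lambda_iv_{j,i}$. The columns of $V$ are unit vectors, so averaging over $j$ gives $\varphi_i^2=\lambda_i^2/n$. Hence $L=r/n$. □

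### A.3.3 The best learning set: Result 2(c)

By the Cauchy–Schwarz inequality,

$$\Big(\sum_i\varphi_i\Big)^2=\Big(\sum_i\frac{\varphi_i}{\lambda_i}\,\lambda_i\Big)^2\le LC.$$

Equality holds exactly when $\varphi_i/\lambda_i^2$ is constant, that is, when $\lambda_i^2=C\varphi_i/\sum_j\varphi_j$. For equal $\varphi_i$, these $\lambda_i$ are equal. If every $\varphi_i^2$ equals $C/(nr)$, the minimum $(\sum_i\varphi_i)^2/C$ is $r/n$. □

## References

Basri, R. and D. W. Jacobs (2003). "Lambertian reflectance and linear subspaces." *IEEE Trans. Pattern Analysis and Machine Intelligence* **25**(2): 218–233.

Chen, P. and D. Suter (2005). "An analysis of linear subspace approaches for computer vision and pattern recognition." Technical Report MECSE-9-2005, Monash University. Journal version: *Int'l J. Computer Vision* **68**(1): 83–106, 2006. Equation numbers refer to the report.

Eckart, C. and G. Young (1936). "The approximation of one matrix by another of lower rank." *Psychometrika* **1**: 211–218.

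Feppon, F. and P. F. J. Lermusiaux (2018). "A geometric approach to dynamical model order reduction." *SIAM J. Matrix Analysis and Applications* **39**(1): 510–538.

Huang, L. (2026). "Revisiting CUR perturbation analysis: a local tangent-space expansion." arXiv:2605.13437.

Lewis, A. S. and J. Malick (2008). "Alternating projections on manifolds." *Mathematics of Operations Research* **33**(1): 216–234.

Li, F. and R. J. Vaccaro (1991). "Unified analysis for DOA estimation algorithms in array signal processing." *Signal Processing* **25**: 147–169.

Luo, Y., R. Han and A. R. Zhang (2021). "A Schatten-q low-rank matrix perturbation analysis via perturbation projection error bound." *Linear Algebra and its Applications* **630**. arXiv:2008.01312.

Mirsky, L. (1960). "Symmetric gauge functions and unitarily invariant norms." *Quarterly J. Mathematics* **11**: 50–59.

Shashua, A. and S. Avidan (1996). "The rank 4 constraint in multiple (≥3) view geometry." *Proc. European Conf. Computer Vision*, 196–206.

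Stewart, G. W. (1973). "Error and perturbation bounds for subspaces associated with certain eigenvalue problems." *SIAM Review* **15**(4): 727–764.

Tomasi, C. and T. Kanade (1992). "Shape and motion from image streams under orthography: a factorization method." *Int'l J. Computer Vision* **9**(2): 137–154.

Vu, T., E. Chunikhina and R. Raich (2021). "Perturbation expansions and error bounds for the truncated singular value decomposition." *Linear Algebra and its Applications* **627**. arXiv:2009.07542.

Wedin, P.-Å. (1972). "Perturbation bounds in connection with singular value decomposition." *BIT* **12**: 99–111.

Wedin, P.-Å. (1973). "Perturbation theory for pseudo-inverses." *BIT* **13**: 217–232.

Wei, K., J.-F. Cai, T. F. Chan and S. Leung (2016). "Guarantees of Riemannian optimization for low rank matrix recovery." *SIAM J. Matrix Analysis and Applications* **37**(3). arXiv:1511.01562.
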